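# Marginal Moment Models of Arbitrary Order: Second-Order Cone Reformulations of Quadratic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal moment model (MMM) bounds the expected optimal value of a 0-1 problem from the first $K$ moments of each objective coefficient. In general it is solved as a semidefinite program (SDP). Fu and Li showed that it is a second-order cone program (SOCP) when $K=4$ and the coefficients range over the real line. This paper gives an explicit, exact SOCP for every order $K\ge2$ and every closed interval of support, with $K$ even if the interval is the whole line. We assume that the moments lie in the interior of the moment cone and that the convex hull of the feasible region is given by linear inequalities. The SOCP has at most $(K+2)(K-1)$ three-dimensional cones per coefficient and yields the same persistency values as the SDP.

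We also show that the size must grow with the order. For each even $K\ge4$ there are moments on the real line for which every formulation of a single coefficient needs cones of total dimension at least $cK$, where $c>0$ is an absolute constant. The reformulation extends to moments that vary in a compact set of interior moment vectors, and to project crashing by location and scale.

**Key words:** marginal moment model, persistency, higher-order moments, second-order cone programming, Gauss quadrature, project management

## 1. Introduction

Many planning problems select a combination of activities whose values are not known in advance. Such a problem has the form

$$Z_{\max}(\tilde{\boldsymbol c})=\max\{\tilde{\boldsymbol c}^T\boldsymbol x:\boldsymbol x\in\mathcal X\},\qquad \mathcal X\subseteq\{0,1\}^n. \tag{1}$$

Two quantities are of interest: the expected optimal value, and the *persistency* of each variable, which is the probability that it equals one at the optimum. The marginal moment model of Bertsimas et al. (2006) evaluates both under the worst distribution consistent with $K$ moments of each coefficient.

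That model is an SDP whose matrices grow with $K$. Natarajan et al. (2009) reduced the mean-variance case to an SOCP. The main theorem of Fu and Li does the same for four moments on the real line, through an elimination of variables specific to that order. It leaves open the case of more moments, as well as bounded or nonnegative coefficients.

The obvious extension is blocked, because the moment cone of order four has no second-order cone representation (Fawzi 2019, Averkov 2019). The MMM, however, uses only a planar image of a pair of moment cones. A theorem of Scheiderer (2021) on planar convex sets therefore implies that some SOCP exists for every $K$, but that theorem gives no bound on its size. To our knowledge, no exact SOCP of size polynomial in $K$ was known.

This paper provides one. We cut the support at the nodes of a quadrature rule that matches the given moments. On each piece we impose only the $2\times2$ inequalities saying that the moments in the Bernstein basis are log-convex. For $K\ge4$ this strictly relaxes the moment cone. Theorem 1 shows that, for interior moments, the relaxation changes neither the bound nor the persistency values. It uses $O(K^2)$ cones per coefficient, the same order as the number of matrix entries in the SDP.

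Two further results complement the reformulation. Theorem 2 lets the moments vary in a compact set of interior moment vectors. Theorem 3 gives moments on the real line for which the contribution of one coefficient is an algebraic function of degree exponential in $K$. It follows that, in the worst case, a single coefficient needs cones of total dimension at least of order $K$.

Section 2 collects preliminaries and earlier work. Section 3 presents the reformulation, its extension and the lower bound. Section 4 treats project crashing, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries and Related Literature

### 2.1. Moments and Moment Problems

Fix $K\ge2$ and a closed interval $\Omega\subseteq\mathbb R$ with nonempty interior. If $\Omega=\mathbb R$, we take $K$ even. For a polynomial $p(t)=\sum_{r=0}^Kp_rt^r$ and $\boldsymbol u\in\mathbb R^{K+1}$, write $\langle p,\boldsymbol u\rangle=\sum_rp_ru_r$.

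Let $\boldsymbol\delta_t=(1,t,\dots,t^K)$. If $\Omega$ is unbounded, let $\boldsymbol\delta_\infty$ be the limit of $|t|^{-K}\boldsymbol\delta_t$ as $|t|\to\infty$ in $\Omega$. Otherwise let $\boldsymbol\delta_\infty=\boldsymbol 0$.

Let $\mathbb M$ be the closure of the cone of moment vectors of measures on $\Omega$. Let $\mathbb P$ be the cone of polynomials of degree at most $K$ that are nonnegative on $\Omega$. We use three standard facts (Karlin and Studden 1966, Schmüdgen 2017).

* $\mathbb M$ and $\mathbb P$ are closed, pointed and dual to each other.
* $\mathbb M$ consists of the finite nonnegative combinations of $\boldsymbol\delta_\infty$ and the vectors $\boldsymbol\delta_t$, $t\in\Omega$.
* A vector $\boldsymbol m$ is interior to $\mathbb M$ if and only if $\langle p,\boldsymbol m\rangle>0$ for all nonzero $p\in\mathbb P$. Every interior vector is the moment vector of a finitely supported measure on $\Omega$.

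### 2.2. Moment Models

Write $\tilde c_i=\mu_i+\sigma_i\tilde\xi_i$ with $\sigma_i\ge0$. Let $\Theta$ contain all joint distributions under which each $\tilde\xi_i$ lies in an interval $\Omega_i$ as above and has moment vector $\boldsymbol m_i=(1,m_{i,1},\dots,m_{i,K})$. Raw moments correspond to $\mu_i=0$ and $\sigma_i=1$. With standardized moments, $\mu_i$ and $\sigma_i$ are the mean and standard deviation. The model is

$$Z^*_K=\sup_{\theta\in\Theta}E_\theta[Z_{\max}(\tilde{\boldsymbol c})].$$

**Assumption 1.** Each $\boldsymbol m_i$ is interior to the moment cone $\mathbb M_i$ of $\Omega_i$, and $\operatorname{conv}\mathcal X=\{\boldsymbol x:\boldsymbol A\boldsymbol x\le\boldsymbol b\}$ is nonempty.

For $K=4$ and $\Omega_i=\mathbb R$, the first condition is the nondegeneracy assumption of Fu and Li: the variance is positive and Pearson's inequality is strict.

Define the compact planar set and the function

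$$\Gamma(\boldsymbol m)=\{(w_0,w_1):\boldsymbol w\in\mathbb M,\ \boldsymbol m-\boldsymbol w\in\mathbb M\},\qquad y_{\boldsymbol m}(x)=\max\{y:(x,y)\in\Gamma(\boldsymbol m)\}.$$

Bertsimas et al. (2006, Theorem 1) showed that

$$Z_K^*=\max\Big\{\sum_{i=1}^n(\mu_ix_i+\sigma_iy_i):\ (x_i,y_i)\in\Gamma_i(\boldsymbol m_i)\ \ \forall i,\ \ \boldsymbol A\boldsymbol x\le\boldsymbol b\Big\}, \tag{2}$$

and that an optimal $\boldsymbol x$ gives the persistency values. Appendix B recalls the proof of (2) in our setting. Describing $\mathbb M_i$ by Hankel matrices turns (2) into an SDP.

For standardized moments on $\mathbb R$, the function $y_{\boldsymbol m}(x)$ equals $\sqrt{x(1-x)}$ when $K=2$ (Natarajan et al. 2009). When $K=4$, Fu and Li describe it by three cones and identify it as a root of a quartic. Related fourth-order bounds on stop-loss premiums are due to Jansen et al. (1986).

Our arguments draw on three other lines of work.

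* The cones we use on each piece of the support are essentially the tridiagonal Bernstein certificates of Harris and Parrilo (2023, Section 4), a special case of the scaled diagonally dominant certificates of Ahmadi and Majumdar (2019). In those papers they serve as sufficient conditions for nonnegativity.
* Hermite interpolants as dual solutions, and the interlacing of quadrature nodes, come from the Chebyshev–Markov–Krein theory (Karlin and Studden 1966, Krein and Nudel'man 1977). Lemma 4 is a version of that interlacing.
* Bounding the size of a conic formulation from below by the degree of its boundary is an idea of Gouveia et al. (2013), developed by Fawzi and Safey El Din (2018).

The new ingredients are the proof that these certificates are exact for the MMM once the support is cut at quadrature nodes, and the degree estimate in Theorem 3.

## 3. Marginal Moment Models of Arbitrary Order: Reformulation and Analysis

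### 3.1. Complete Moment Information Case

We first choose the points at which the support is cut.

**Definition 1.** A finite set $B\subset\Omega$ *supports* $\boldsymbol m$ if $\boldsymbol m$ is a nonnegative combination of $\boldsymbol\delta_\infty$ and the vectors $\boldsymbol\delta_a$, $a\in B$. The *cells* of $B$ are the closures of the connected components of $\Omega\setminus B$.

For example, a sample supports its own empirical moments. Small supporting sets always exist.

**Proposition 1.** *Let $\boldsymbol m$ be interior to $\mathbb M$, with $m_0=1$.*

*(a) Some $B$ with at most $\lfloor K/2\rfloor+1$ cells supports $\boldsymbol m$. If $\Omega=\mathbb R$, one can take the zeros of the orthogonal polynomial of degree $K/2$ associated with $\boldsymbol m$.*

*(b) Some set of at most $2K$ rational points supports every vector in a neighborhood of $\boldsymbol m$.*

*Proof of Proposition 1:* (a) Let $\boldsymbol d=\boldsymbol\delta_\infty$ if $\Omega$ is unbounded. Otherwise let $\boldsymbol d=\boldsymbol\delta_a$ for an endpoint $a$. Since $\mathbb M$ is closed and pointed, there is a largest $\lambda$ with $\boldsymbol m-\lambda\boldsymbol d\in\mathbb M$. This vector lies on the boundary of $\mathbb M$, so some nonzero $p\in\mathbb P$ annihilates it. Its atoms are zeros of $p$, and $p$ has at most $\lfloor K/2\rfloor$ distinct zeros interior to $\Omega$. Endpoints create no additional cells.

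If $\Omega=\mathbb R$, let $\pi$ be the monic orthogonal polynomial of degree $K/2$. Gauss quadrature at its zeros has positive weights and reproduces $m_0,\dots,m_{K-1}$. It falls short of $m_K$ by $\langle\pi^2,\boldsymbol m\rangle>0$, which $\boldsymbol\delta_\infty$ supplies.

(b) The cone generated by $\{\boldsymbol\delta_t:t\in\Omega\cap\mathbb Q\}$ has closure $\mathbb M$, so $\boldsymbol m$ is interior to it. Within the $K$-dimensional hyperplane $u_0=1$, the vector $\boldsymbol m$ is therefore interior to the convex hull of these generators. By Steinitz's theorem it is interior to the convex hull of at most $2K$ of them. □

Since $m_0=1$, a supporting set is nonempty, so no cell is the whole line. For a cell $I$ with endpoints $\alpha<\beta$, put $e_I(t)=t-\alpha$ and $f_I(t)=\beta-t$. If an endpoint is infinite, replace the corresponding function by the constant $1$. The Bernstein basis of $I$ is

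$$\phi_{I,r}=e_I^{\,r}f_I^{\,K-r},\qquad r=0,\dots,K.$$

Let $\mathbb L_I$ be the set of $\boldsymbol u\in\mathbb R^{K+1}$ that satisfy

$$\begin{aligned}
\langle\phi_{I,r},\boldsymbol u\rangle&\ge0, && r=0,\dots,K,\\
\langle\phi_{I,r},\boldsymbol u\rangle^2&\le\langle\phi_{I,r-1},\boldsymbol u\rangle\,\langle\phi_{I,r+1},\boldsymbol u\rangle, && r=1,\dots,K-1.
\end{aligned} \tag{3}$$

This system consists of linear inequalities and $K-1$ three-dimensional rotated second-order cones.

**Theorem 1.** *Suppose that Assumption 1 holds. For each $i$, let $B_i$ support $\boldsymbol m_i$, and let $\mathcal I_i$ be its set of cells. Then the MMM of order $K$ is the SOCP*

$$\begin{aligned}
Z_K^*=\max\quad&\sum_{i=1}^n(\mu_ix_i+\sigma_iy_i)\\
\text{s.t.}\quad&\sum_{I\in\mathcal I_i}(\boldsymbol w_{i,I}+\boldsymbol v_{i,I})=\boldsymbol m_i&&\forall i,\\
&x_i=\sum_{I\in\mathcal I_i}\langle1,\boldsymbol w_{i,I}\rangle,\qquad y_i=\sum_{I\in\mathcal I_i}\langle t,\boldsymbol w_{i,I}\rangle&&\forall i,\\
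&\boldsymbol w_{i,I},\ \boldsymbol v_{i,I}\in\mathbb L_I&&\forall i,\ I\in\mathcal I_i,\\
&\boldsymbol A\boldsymbol x\le\boldsymbol b.
\end{aligned} \tag{4}$$

*More precisely, the constraints with index $i$ can be satisfied if and only if $(x_i,y_i)\in\Gamma_i(\boldsymbol m_i)$. Hence (4) and (2) give the same persistency values. With $B_i$ chosen by Proposition 1(a), there are at most $(K+2)(K-1)$ three-dimensional cones per coefficient.*

The proof, in Appendix B, has three main steps. First, a point outside $\Gamma(\boldsymbol m)$ is cut off by an extreme pair of nonnegative polynomials whose difference is affine. Second, such a pair is a Hermite interpolant with at most one double zero inside each cell. Third, the interpolant has positive Newton coefficients for every ordering of its nodes, so on each cell we can choose an ordering that exhibits it as a consequence of (3).

As in Fu and Li's formulation, location and scale enter only the objective. For $K=4$ on the real line, their three cones are more economical than the eighteen in (4). The gain here is that one construction covers all orders and all interval supports. For instance, with the first six standard normal moments one takes $B=\{-\sqrt3,0,\sqrt3\}$ and obtains forty cones. If the moments and the finite endpoints are rational, Proposition 1(b) gives rational cone constraints, still $O(K^2)$ in number.

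### 3.2. Inexact Moment Information

Higher moments are hard to estimate, so one may prefer to specify a confidence region. Once the sets $B_i$ are fixed, the moments enter (4) linearly and can be treated as variables.

**Theorem 2.** *Let $\mathcal U$ be a nonempty compact set of tuples $(\boldsymbol m_1,\dots,\boldsymbol m_n)$, each satisfying Assumption 1. There are finite sets $B_i$ that support every $\boldsymbol m_i$ occurring in $\mathcal U$. For any such sets, the supremum of $E[Z_{\max}(\tilde{\boldsymbol c})]$ over all distributions with the given supports and with moments in $\mathcal U$ equals the value of (4) with $(\boldsymbol m_1,\dots,\boldsymbol m_n)\in\mathcal U$ as additional variables.*

*This problem is an SOCP whenever $\mathcal U$ is second-order cone representable. If $\mathcal U$ lies in a sufficiently small neighborhood of a fixed tuple, then $2(2K+1)(K-1)$ cones per coefficient suffice, in addition to those describing $\mathcal U$.*

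*Proof of Theorem 2:* Cover the $i$th projection of $\mathcal U$ by finitely many neighborhoods from Proposition 1(b). Let $B_i$ be the union of their supporting sets. Apply Theorem 1 to each tuple in $\mathcal U$ and take the supremum. If one neighborhood suffices, there are at most $2K+1$ cells. □

Some restriction on the moments is necessary. For even $K\ge4$, the cone $\{(x,y,\boldsymbol m):\boldsymbol m\in\mathbb M,\ (x,y)\in\Gamma(\boldsymbol m)\}$ projects onto $\mathbb M$, and $\mathbb M$ is not second-order cone representable (Averkov 2019, Corollary 14).

### 3.3. A Lower Bound on the Size

A *formulation of $y_{\boldsymbol m}$* is a finite system of linear and second-order cone constraints in $(x,y)$ and auxiliary variables, such that the supremum of the feasible $y$ equals $y_{\boldsymbol m}(x)$ for each $x\in[0,1]$. Its *size* is the sum of the dimensions of its second-order cones. Linear constraints are not counted. Both (4) and the SOCP of Fu and Li contain one such formulation for each coefficient.

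**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For $\Omega=\mathbb R$ and each even $K=2k\ge4$, there is a rational interior moment vector $\boldsymbol m$ with $m_0=1$ such that:*

*(a) every nonzero polynomial vanishing on the graph of $y_{\boldsymbol m}$ has degree at least $\binom{k}{\lfloor k/2\rfloor}\ge2^{K/4}$;*

*(b) every formulation of $y_{\boldsymbol m}$ has size at least $cK$.*

The proof is in Appendix B. Part (a) shows that any higher-order analogue of Fu and Li's quartic equation must have exponential degree in the worst case. The auxiliary variables in (4) describe the same function with quadratically many constraints.

## 4. Application: Project Crashing

Let $\mathcal X$ be the set of paths through a project network, so that $Z_{\max}$ is the completion time. Suppose that the manager can choose the locations and scales $(\boldsymbol\mu,\boldsymbol\sigma)$ of the activity durations from a set $\mathcal M\subseteq\mathbb R^n\times\mathbb R^n_+$. The shape information $(\Omega_i,\boldsymbol m_i)$ stays fixed, and the aim is to minimize $Z_K^*$. Ahipasaoglu et al. (2019) study such problems with two moments, and Fu and Li with four.

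Let $\mathbb C_I$ be the convex cone generated by the polynomials

$$\phi_{I,r}\quad(0\le r\le K),\qquad (\eta e_I+\eta'f_I)^2\,e_I^{\,r-1}f_I^{\,K-1-r}\quad(1\le r\le K-1,\ \ \eta,\eta'\in\mathbb R). \tag{5}$$

It is described by $K-1$ positive semidefinite $2\times2$ matrices and $K+1$ nonnegative scalars. It is closed, being a finite sum of closed cones inside the pointed cone of polynomials nonnegative on $I$. Comparing (3) with (5) shows that $\mathbb L_I$ and $\mathbb C_I$ are dual to each other.

**Proposition 2.** *Under the hypotheses of Theorem 1, let $\boldsymbol A_i$ be the $i$th column of $\boldsymbol A$. Then $\inf_{(\boldsymbol\mu,\boldsymbol\sigma)\in\mathcal M}Z_K^*$ equals*

$$\begin{aligned}
\inf\quad&\boldsymbol b^T\boldsymbol\nu+\sum_{i=1}^n\langle p_i,\boldsymbol m_i\rangle\\
\text{s.t.}\quad&p_i\in\mathbb C_I,\qquad p_i-(\mu_i-\boldsymbol A_i^T\boldsymbol\nu+\sigma_it)\in\mathbb C_I&&\forall i,\ I\in\mathcal I_i,\\
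&\boldsymbol\nu\ge\boldsymbol0,\qquad(\boldsymbol\mu,\boldsymbol\sigma)\in\mathcal M.
\end{aligned}$$

*This is an SOCP whenever $\mathcal M$ is second-order cone representable.*

*Proof of Proposition 2:* Fix $(\boldsymbol\mu,\boldsymbol\sigma)$. The sets $\Gamma_i(\boldsymbol m_i)$ are compact and convex, so the minimax theorem applied to (2) gives

$$Z_K^*=\inf_{\boldsymbol\nu\ge\boldsymbol 0}\Big\{\boldsymbol b^T\boldsymbol\nu+\sum_i\max_{(x,y)\in\Gamma_i(\boldsymbol m_i)}\big[(\mu_i-\boldsymbol A_i^T\boldsymbol\nu)x+\sigma_iy\big]\Big\}.$$

By Theorem 1, each inner maximum is a conic program over the cones $\mathbb L_I$.

This program is strictly feasible. For each cell, choose $\boldsymbol u_I$ interior to the moment cone of $I$, and hence interior to $\mathbb L_I$. For small $\varepsilon>0$, the vector $\boldsymbol m_i-2\varepsilon\sum_I\boldsymbol u_I$ lies in $\mathbb M_i$. Distribute its atoms among the cells, and add $\varepsilon\boldsymbol u_I$ to both vectors of each cell.

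Conic duality now replaces each inner maximum by the stated minimum over $p_i$. □

## 5. Conclusion

For interior moments on an interval, the marginal moment model of every order is an explicit SOCP with $O(K^2)$ cones per coefficient. In the worst case, a formulation of one coefficient needs size at least of order $K$. The gap between these two bounds remains open. So does the existence of polynomial-size SOCPs when the moments vary over a set that reaches the boundary of the moment cone. Our results concern exactness and size, and we have not compared running times with SDP solvers.

## References

Ahipasaoglu SD, Natarajan K, Shi D (2019) Distributionally robust project crashing with partial or no correlation information. *Networks* 74(1):79–106.

Ahmadi AA, Majumdar A (2019) DSOS and SDSOS optimization: More tractable alternatives to sum of squares and semidefinite optimization. *SIAM J. Appl. Algebra Geom.* 3(2):193–230.

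Averkov G (2019) Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3(1):128–151. arXiv:1806.08656.

Basu S, Pollack R, Roy MF (2006) *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer).

Bertsimas D, Natarajan K, Teo CP (2006) Persistence in discrete optimization under data uncertainty. *Math. Programming* 108:251–274.

Fawzi H (2019) On representing the positive semidefinite cone using the second-order cone. *Math. Programming* 175:109–118.

Fawzi H, Safey El Din M (2018) A lower bound on the positive semidefinite rank of convex bodies. *SIAM J. Appl. Algebra Geom.* 2(1):126–139.

Fu M, Li X. Fourth-order marginal moment model: Reformulations and applications. Preprint, Optimization Online.

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38(2):248–264.

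Harris MT, Parrilo PA (2023) Improved nonnegativity testing in the Bernstein basis via geometric means. arXiv:2309.10675.

Jansen K, Haezendonck J, Goovaerts MJ (1986) Upper bounds on stop-loss premiums in case of known moments up to the fourth order. *Insurance Math. Econom.* 5(4):315–334.

Karlin S, Studden WJ (1966) *Tchebycheff Systems: With Applications in Analysis and Statistics* (Interscience).

Krein MG, Nudel'man AA (1977) *The Markov Moment Problem and Extremal Problems* (American Mathematical Society).

Natarajan K, Song M, Teo CP (2009) Persistency model and its applications in choice modeling. *Management Sci.* 55(3):453–469.

Scheiderer C (2021) Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.* 5(1):114–139. arXiv:2004.04196.

Schmüdgen K (2017) *The Moment Problem* (Springer).

## Appendix

### A. Auxiliary Lemmas

Zeros and interpolation nodes are always counted with multiplicity. We write $g[U]$ for the divided difference of a function $g$ on a multiset $U$.

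**Lemma 1.** *The cone $\mathbb C_I$ contains every product of at most $K$ affine functions that are nonnegative on $I$. For every $\zeta\in\mathbb R$, it also contains $(t-\zeta)^2$ times any product of at most $K-2$ such functions.*

*Proof of Lemma 1:* Insert factors equal to $1$ until there are exactly $K$, respectively $K-2$, nonnegative factors. Each of them is a nonnegative combination of $e_I$ and $f_I$, and $t-\zeta$ is a linear combination of $e_I$ and $f_I$. Expanding the product gives a nonnegative combination of the polynomials (5). □

**Lemma 2 (Positive Newton coefficients).** *Let $S,T$ be finite multisets of real numbers with $|S|,|T|\ge2$ and $\max S<\min T$. There is a unique pair consisting of a number $q$ and a polynomial $p$ of degree at most $|S|+|T|-2$ such that $p$ vanishes on $S$ and $\bar p=p-(t-q)$ vanishes on $T$.*

*Moreover, $\max S<q<\min T$. For every ordering $s_1,s_2,\dots$ of $S$ and $z_1,z_2,\dots$ of $T$, there are $\rho_r,\bar\rho_r>0$ with*

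$$p=\prod_{s\in S}(t-s)\sum_{r=0}^{|T|-2}\rho_r\prod_{l=1}^r(z_l-t),\qquad
\bar p=\prod_{z\in T}(z-t)\sum_{r=0}^{|S|-2}\bar\rho_r\prod_{l=1}^r(t-s_l). \tag{6}$$

*Proof of Lemma 2:* Let $L=\prod_{s\in S}(t-s)$, and let $h=1/L$ on $(\max S,\infty)$. Leibniz's rule gives $(-1)^rh^{(r)}>0$. Hence $h[U]$ has sign $(-1)^{|U|-1}$ for every nonempty multiset $U$ in this interval. Define

$$q(U)=\frac{(th)[U]}{h[U]}.$$

For $g=(t-q)h$ we then have $g[U]=h[U]\,(q(U)-q)$.

A polynomial $p=LQ$ meets the requirements exactly when $Q$ is the Hermite interpolant of $g$ on $T$ and $\deg Q\le|T|-2$. The degree condition means $g[T]=0$, that is, $q=q(T)$. This proves existence and uniqueness. Newton's formula gives the first identity in (6), with

$$\rho_r=\big|h[U_r]\big|\,\big(q(U_r)-q(T)\big),\qquad U_r=\{z_1,\dots,z_{r+1}\}.$$

We claim that

$$q(U\cup\{z\})<q(U) \tag{7}$$

whenever $U$ is nonempty and $U\cup\{z\}$ lies to the right of $S$.

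Suppose first that both sides equal some $q^*$. The Hermite interpolant $Q^*$ of $(t-q^*)h$ on $U\cup\{z\}$ then has its last two Newton coefficients equal to zero. So $P=LQ^*$ has degree at most $|S|+|U|-2$. It vanishes on $S$, and $P-(t-q^*)$ vanishes on $U\cup\{z\}$. By Rolle's theorem, $P''$ has at least $(|S|-2)+(|U|-1)$ zeros, which exceeds the bound $|S|+|U|-4$ on its degree. Thus $P$ is affine, and $|S|\ge2$ forces $P=0$. But then $t-q^*$ has at least two zeros, which is impossible.

For fixed $|S|$ and $|U|$, the admissible configurations $(S,U,z)$ form a convex set. The difference of the two sides of (7) is continuous and nonzero on this set, so one configuration determines its sign. Place all points of $S$ at $0$ and all other points at $1$. Then $h=t^{-|S|}$, and differentiation gives

$$q(U)=\frac{|S|-1}{|S|+|U|-2}.$$

This is strictly decreasing in $|U|$, which proves (7).

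By (7), every $\rho_r$ is positive, and $q=q(T)<q(\{\min T\})=\min T$. The reflection $t\mapsto-t$ exchanges the roles of $(p,S)$ and $(\bar p,T)$ and gives the remaining assertions. □

Next, define the closed pointed cone

$$\mathbb D=\{(p,\bar p)\in\mathbb P\times\mathbb P:\ \deg(p-\bar p)\le1\}.$$

**Lemma 3 (Extreme pairs).** *Let $(p,\bar p)$ span an extreme ray of $\mathbb D$, with $p\ne\bar p$ and $d=\deg p\ge2$. Let $S$ and $T$ be the multisets of zeros of $p$ and $\bar p$ in $\Omega$. Then $|S|+|T|=d+2$. After a positive scaling and possibly an exchange of $p$ and $\bar p$, the multisets satisfy the hypotheses of Lemma 2, and $(p,\bar p)$ is the pair constructed there.*

*Proof of Lemma 3:* Both polynomials have degree $d$. The pairs $(\psi,\bar\psi)$ of degree at most $d$ with affine difference form a space of dimension $d+3$. Require that $\psi$ vanish on $S$ and $\bar\psi$ on $T$. This imposes at most $|S|+|T|$ linear conditions.

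For any such pair, $\psi/p$ and $\bar\psi/\bar p$ are bounded on $\Omega$. Hence $(p,\bar p)\pm\varepsilon(\psi,\bar\psi)\in\mathbb D$ for small $\varepsilon>0$. By extremality, $(\psi,\bar\psi)$ is a multiple of $(p,\bar p)$. Therefore $|S|+|T|\ge d+2$. Since $|S|,|T|\le d$, both multisets have at least two elements.

If $p-\bar p$ were a nonzero constant, one of $S,T$ would be empty. After scaling and exchanging, we may thus assume $p-\bar p=t-q$. Nonnegativity then gives $\max S\le q\le\min T$.

Suppose that $q\in S\cup T$, so that $p(q)=\bar p(q)=0$. If $\Omega$ has points to the right of $q$, then $\bar p'(q)\ge0$ and $p'(q)\ge1$. Then $q$ is a simple zero of $p$, so it is the left endpoint of $\Omega$. This gives $|S|=1$, a contradiction. If $\Omega$ has points to the left of $q$, the symmetric argument gives $|T|=1$. Hence $\max S<q<\min T$.

By Rolle's theorem, the nonzero polynomial $p''=\bar p''$ has at least $|S|+|T|-4$ zeros. So $|S|+|T|\le d+2$. Equality follows, and the uniqueness in Lemma 2 completes the proof. □

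In Lemma 3, zeros interior to $\Omega$ have even multiplicity. Also, $S$ cannot contain a right endpoint of $\Omega$, and $T$ cannot contain a left endpoint. Consequently,

$$\prod_{s\in S}(t-s)\ge0\quad\text{and}\quad\prod_{z\in T}(z-t)\ge0\qquad\text{on }\Omega. \tag{8}$$

**Lemma 4 (Separation by cells).** *Let $(p,\bar p)$ be a pair as in Lemma 3, normalized as there. Let $\boldsymbol m$ be interior to $\mathbb M$ and supported by $B$. Suppose that $\boldsymbol m=\boldsymbol w+\boldsymbol v$ with $\boldsymbol w,\boldsymbol v\in\mathbb M$ and $\langle p,\boldsymbol v\rangle=\langle\bar p,\boldsymbol w\rangle=0$. Then the interior of each cell contains either no point of $S\cup T$, or a single point of multiplicity two.*

*Proof of Lemma 4:* Otherwise, since interior multiplicities are even, the interior of some cell contains four elements $\zeta,\zeta,\zeta',\zeta'$ of $S\cup T$, where $\zeta=\zeta'$ is allowed. Put

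$$N_2=\frac{\prod_{s\in S}(t-s)\prod_{z\in T}(z-t)}{(t-\zeta)^2(t-\zeta')^2},\qquad N_1=(t-\zeta)(t-\zeta')N_2.$$

By (8), $N_2$ is a nonzero element of $\mathbb P$, of degree $d-2$. The polynomial $N_1$ has degree $d$ and vanishes at every point of $S\cup T$.

Write $\boldsymbol v$ as a combination of atoms and $\lambda\boldsymbol\delta_\infty$. Since $\langle p,\boldsymbol v\rangle=0$, the atoms lie in $S$ and $\lambda\langle p,\boldsymbol\delta_\infty\rangle=0$. As $N_1$ and $p$ have the same degree, also $\lambda\langle N_1,\boldsymbol\delta_\infty\rangle=0$. Thus $\langle N_1,\boldsymbol v\rangle=0$. The same argument applies to $\boldsymbol w$, so $\langle N_1,\boldsymbol m\rangle=0$.

Now write $\boldsymbol m=\sum_{a\in B}\lambda_a\boldsymbol\delta_a+\lambda_\infty\boldsymbol\delta_\infty$ with nonnegative weights. No point of $B$ is interior to a cell, so $(a-\zeta)(a-\zeta')>0$ for all $a\in B$. Also $\langle N_1,\boldsymbol\delta_\infty\rangle\ge0$, because $N_1\ge0$ on $\Omega$ outside a bounded interval. Therefore

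$$0=\langle N_1,\boldsymbol m\rangle\ge\sum_{a\in B}\lambda_a(a-\zeta)(a-\zeta')N_2(a),$$

and $\lambda_aN_2(a)=0$ for every $a\in B$. Since $\deg N_2<K$, it follows that $\langle N_2,\boldsymbol m\rangle=0$. This contradicts the interiority of $\boldsymbol m$. □

### B. Proofs

*Proof of (2), following Bertsimas et al. (2006):* Given $\theta\in\Theta$, let $\boldsymbol x^*(\tilde{\boldsymbol c})$ be a measurable optimal solution of (1). The vectors with entries $w_{i,r}=E[\tilde\xi_i^{\,r}x_i^*]$ give a feasible point of (2) with value $E_\theta[Z_{\max}]$.

Conversely, take a feasible point with associated vectors $\boldsymbol w_i$. If $x_i\in\{0,1\}$, replace $\boldsymbol w_i$ by $x_i\boldsymbol m_i$. This leaves $y_i$ unchanged, because an element of $\mathbb M_i$ with zero mass is a multiple of $\boldsymbol\delta_\infty$ and $K\ge2$. For $0<\varepsilon<1$, put

$$\boldsymbol w_i^\varepsilon=(1-\varepsilon)\boldsymbol w_i+\varepsilon x_i\boldsymbol m_i,\qquad\boldsymbol v_i^\varepsilon=\boldsymbol m_i-\boldsymbol w_i^\varepsilon.$$

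Each of these vectors is zero or interior to $\mathbb M_i$. Draw $\hat{\boldsymbol x}\in\mathcal X$ at random with mean $\boldsymbol x$. Given $\hat{\boldsymbol x}$, draw $\tilde\xi_i$ with moments $\boldsymbol w_i^\varepsilon/x_i$ if $\hat x_i=1$, and with moments $\boldsymbol v_i^\varepsilon/(1-x_i)$ otherwise. The resulting distribution is in $\Theta$, and

$$E[Z_{\max}]\ge E[\tilde{\boldsymbol c}^T\hat{\boldsymbol x}]=\sum_i(\mu_ix_i+\sigma_iw^\varepsilon_{i,1}).$$

Let $\varepsilon\to0$. □

*Proof of Theorem 1:* By (2), it suffices to treat one coefficient, so we drop the index $i$. Let $\Gamma_B(\boldsymbol m)$ be the set of pairs $(x,y)$ permitted by its constraints in (4).

For $t\in I$, the vector $\boldsymbol\delta_t$ satisfies (3). By closedness, so does $\boldsymbol\delta_\infty$ if $I$ is unbounded. Distributing the atoms of $\boldsymbol w$ and $\boldsymbol m-\boldsymbol w$ among the cells proves $\Gamma(\boldsymbol m)\subseteq\Gamma_B(\boldsymbol m)$.

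For the reverse inclusion, suppose that $(x,y)\in\Gamma_B(\boldsymbol m)\setminus\Gamma(\boldsymbol m)$, with associated vectors $\boldsymbol w_I,\boldsymbol v_I\in\mathbb L_I$.

**Step 1: An extreme separating pair.** Consider the convex cone

$$G=\{(w_0,w_1,\boldsymbol w+\boldsymbol v):\boldsymbol w,\boldsymbol v\in\mathbb M\}\subset\mathbb R^{K+3}.$$

It is closed because $\mathbb M$ is closed and pointed. Every linear functional on $\mathbb R^{K+3}$ has the form

$$\Phi_{p,\bar p}(x',y',\boldsymbol u)=\langle p,\boldsymbol u\rangle-\ell_0x'-\ell_1y',\qquad p-\bar p=\ell_0+\ell_1t.$$

Its value at $(w_0,w_1,\boldsymbol w+\boldsymbol v)$ is $\langle\bar p,\boldsymbol w\rangle+\langle p,\boldsymbol v\rangle$. Hence the dual cone of $G$ is $\mathbb D$.

The point $\boldsymbol g_0=(1/2,m_1/2,\boldsymbol m)$ is interior to $G$, since it is the image of an interior point of $\mathbb M\times\mathbb M$ under a surjective linear map. The point $\boldsymbol g_1=(x,y,\boldsymbol m)$ lies outside $G$. The open segment between them therefore contains a boundary point $\boldsymbol g^*$ of $G$.

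Some nonzero element of $\mathbb D$ vanishes at $\boldsymbol g^*$. Decomposing it into extreme rays, we obtain an extreme pair $(p,\bar p)$ that vanishes at $\boldsymbol g^*$. Its functional is positive at $\boldsymbol g_0$, and thus negative at $\boldsymbol g_1$:

$$\sum_I\big(\langle\bar p,\boldsymbol w_I\rangle+\langle p,\boldsymbol v_I\rangle\big)=\Phi_{p,\bar p}(\boldsymbol g_1)<0. \tag{9}$$

Since $\boldsymbol g^*\in G$, there is also a decomposition $\boldsymbol m=\boldsymbol w^*+\boldsymbol v^*$ in $\mathbb M$ with $\langle\bar p,\boldsymbol w^*\rangle=\langle p,\boldsymbol v^*\rangle=0$.

We will show that $p,\bar p\in\mathbb C_I$ for every cell $I$. This contradicts (9), because $\mathbb L_I$ is dual to $\mathbb C_I$.

**Step 2: Location of the zeros.** If $p=\bar p$, then $\langle p,\boldsymbol m\rangle=0$, which interiority excludes. If $\deg p\le1$, both polynomials are affine and nonnegative on every cell, and Lemma 1 applies.

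In the remaining case, Lemmas 3 and 4 apply. The desired conclusion is unaffected by scaling or exchanging $p$ and $\bar p$. We may therefore assume that $p-\bar p=t-q$, that (6) holds, and that $\max S<q<\min T$. Inside each cell, $S\cup T$ has at most one point, and that point has multiplicity two.

**Step 3: A certificate on each cell.** Let $I$ have endpoints $\alpha<\beta$, and suppose first that $\alpha<q$. Each point of $T$ is then interior to $I$ or at least $\beta$.

Order $T$ so that its points interior to $I$, of which there are at most two, come last. The first identity in (6) involves only $z_1,\dots,z_{|T|-2}$. All its factors $z_l-t$ are therefore nonnegative on $I$.

By (8) and Step 2, $\prod_{s\in S}(t-s)$ is a product of affine functions nonnegative on $I$, possibly times one square $(t-\zeta)^2$. Every term in (6) has a positive coefficient and degree at most $d\le K$. Lemma 1 gives $p\in\mathbb C_I$.

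Symmetrically, the second identity in (6) gives $\bar p\in\mathbb C_I$ whenever $\beta>q$. Three cases remain to be assembled.

* If $\alpha<q<\beta$, both memberships have been proved.
* If $q\le\alpha$, then $\bar p\in\mathbb C_I$ and $t-q\in\mathbb C_I$. Hence $p=\bar p+(t-q)\in\mathbb C_I$.
* If $\beta\le q$, then $p\in\mathbb C_I$ and $q-t\in\mathbb C_I$. Hence $\bar p=p+(q-t)\in\mathbb C_I$.

This contradicts (9), so $\Gamma_B(\boldsymbol m)=\Gamma(\boldsymbol m)$.

Finally, each cell contributes $2(K-1)$ cones. With Proposition 1(a), the total is at most $2(\lfloor K/2\rfloor+1)(K-1)\le(K+2)(K-1)$. □

*Proof of Theorem 3:* Put $j=\lfloor k/2\rfloor$. For a small rational $\varepsilon>0$, fixed in Step 2, let

$$\boldsymbol m=\frac1k\sum_{l=1}^k\boldsymbol\delta_{2^l}+\varepsilon\boldsymbol\delta_\infty.$$

A nonnegative polynomial annihilating $\boldsymbol m$ has degree less than $2k$ and $k$ double zeros, so it is zero. Thus $\boldsymbol m$ is interior.

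**Step 1: An arc of the graph.** We use the classical family of quadrature rules with $k+1$ nodes. Define

$$\pi(t)=\prod_{l=1}^k(t-2^l),\qquad\omega_l=\frac{k}{\pi'(2^l)^2},\qquad R(t)=t-\varepsilon\sum_{l=1}^k\frac{\omega_l}{t-2^l},\qquad\lambda(t)=\frac{\varepsilon}{\pi(t)^2R'(t)}.$$

The rational function $\lambda$ is positive on $\mathbb R$, equals $1/k$ at each $2^l$, and tends to zero at infinity. Its poles are the critical points of $R$.

For real $\tau$, the equation $R(t)=\tau$ has $k+1$ simple roots

$$t_0<2<t_1<4<\dots<2^k<t_k,$$

which are analytic in $\tau$. For a polynomial $\psi$ of degree at most $2k$, consider $\varepsilon\psi/(\pi^2(R-\tau))$. Its residue at $t_i$ is $\lambda(t_i)\psi(t_i)$, and its residue at $2^l$ is $-\psi(2^l)/k$. These residues sum to the coefficient of $1/t$ at infinity, which is $\varepsilon\psi_{2k}$. Hence

$$\boldsymbol m=\sum_{i=0}^k\lambda(t_i)\boldsymbol\delta_{t_i}.$$

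For $J\subseteq\{0,\dots,k\}$, put

$$x_J(\tau)=\sum_{i\in J}\lambda(t_i),\qquad y_J(\tau)=\sum_{i\in J}t_i\lambda(t_i).$$

Let $J_0=\{k-j+1,\dots,k\}$. Apply Lemma 2 with $T$ consisting of the nodes indexed by $J_0$ and $S$ of the other nodes, each taken twice. The resulting polynomials have degree at most $2k$.

By (6), $p\ge0$ on $(-\infty,q]$ and $\bar p\ge0$ on $[q,\infty)$. Since $p-\bar p=t-q$, both are nonnegative on $\mathbb R$. Whenever $\boldsymbol w,\boldsymbol m-\boldsymbol w\in\mathbb M$, we obtain

$$w_1-qw_0=\langle p-\bar p,\boldsymbol w\rangle\le\langle p,\boldsymbol m\rangle.$$

Equality holds for $\boldsymbol w=\sum_{i\in J_0}\lambda(t_i)\boldsymbol\delta_{t_i}$. Thus the arc $(x_{J_0}(\tau),y_{J_0}(\tau))$ lies on the graph of $y_{\boldsymbol m}$.

As $\tau\to-\infty$, we have $t_l\to2^l$ for $l\ge1$, so $x_{J_0}\to j/k$. As $\tau\to+\infty$, we have $t_l\to2^{l+1}$ for $l<k$ and $t_k\to\infty$, so $x_{J_0}\to(j-1)/k$. In particular, $x_{J_0}$ is not constant.

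**Step 2: Monodromy.** The rational map $R$ has degree $k+1$ and simple poles. Substituting $t=2^l+\sqrt\varepsilon\,u$ gives $R'(t)=1+\omega_l/u^2+O(\varepsilon)$. For small $\varepsilon$, there are therefore critical points with $u=\pm\mathrm i\sqrt{\omega_l}+O(\varepsilon)$. Their critical values are

$$2^l\pm2\mathrm i\sqrt{\varepsilon\omega_l}+O(\varepsilon),\qquad l=1,\dots,k.$$

These account for all $2k$ critical points. Fix $\varepsilon$ so small that the $2k$ critical values are distinct.

Every local monodromy of $R(t)=\tau$ is then a transposition. The monodromy group is transitive, because the Riemann sphere minus finitely many points is connected. A transitive group generated by transpositions is the full symmetric group. Hence analytic continuation in $\tau$ realizes every permutation of $t_0,\dots,t_k$.

**Step 3: The degree.** Let $F\ne0$ be a polynomial that vanishes on the arc of Step 1. Since $x_{J_0}$ is analytic and not constant, we may divide $F$ by any factors $x-j/k$ and assume that $F(j/k,\cdot)\not\equiv0$.

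By Step 2, $F(x_J(\tau),y_J(\tau))=0$ for every $J$ of size $j$ and every real $\tau$. Take $J\subseteq\{1,\dots,k\}$ and let $\tau\to-\infty$. This gives

$$F\Big(\frac jk,\ \frac1k\sum_{l\in J}2^l\Big)=0.$$

The $\binom kj$ subset sums are distinct, so $\deg F\ge\binom kj$. The inequality $\binom{k}{\lfloor k/2\rfloor}\ge2^{k/2}$ holds for $k=2,3$. By Pascal's rule, the left side at least doubles when $k$ increases by two. This proves (a).

**Step 4: The size.** Consider a formulation of size $N$, and let $E$ be its projection onto the $(x,y)$-plane. Introduce the $N$ cone coordinates as variables, and eliminate all other auxiliary variables by projecting the polyhedron defined by the linear constraints. Then $E$ is defined by $N$ existential quantifiers and polynomial inequalities of degree at most two.

We apply quantifier elimination in the form given by Basu et al. (2006, Theorem 14.16). A set defined by one block of $N$ quantifiers and polynomials of degree at most $D\ge2$ is described by sign conditions on finitely many polynomials of degree $D^{O(N)}$. This degree bound does not depend on the number of input polynomials. So $E$ is described by nonzero polynomials of degree at most $2^{CN}$, for an absolute constant $C$.

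Every point of the arc is a boundary point of $E$, and is therefore a zero of one of these polynomials. One of them vanishes at the points of the arc for infinitely many $\tau\in[0,1]$. By analyticity, it vanishes on the whole arc. Step 3 now gives $2^{CN}\ge2^{K/4}$, which proves (b) with $c=1/(4C)$. □
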